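# Exact Frequent Elements by Push Gossip in Õ(N^{1/3}) Rounds plus Output Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of N nodes holds one item. In every round, a node is handed the address of a uniformly random node and may send it O(log N) bits. Rounds are synchronous, links are reliable, and the nodes are numbered 1, …, N and know N. We show that, with high probability, all nodes can learn a most frequent item exactly in Õ(N^{1/3}) rounds. For any threshold k, they can learn the q items of frequency at least k, with their exact frequencies, in Õ(N^{1/3} + q) rounds. A frequency gap of λ replaces N^{1/3} by 1 + (N/λ²)^{1/3}. For *separable* protocols, in which different items interact only through global aggregates of sublinear total size, we prove that the exponent 1/3 is optimal. For these protocols the dependence on λ is also optimal when √(2k ln N) ≤ λ ≤ k/20. A lower bound for unrestricted protocols remains open.

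## 1 Introduction

Uniform gossip lets a network compute without building a tree or a routing structure. With messages of O(log N) bits, it computes sums [2] and even exact quantiles [3] in O(log N) rounds. Frequencies are harder. Two occurrences of an item may lie anywhere in the network, and a node cannot choose whom it talks to.

Lahiri and Tirthapura [1] began the study of frequent elements in this setting. To separate frequency at least k from frequency below k − λ, they sample about Nk/λ² items and deliver the whole sample to every node. Sampling saves nothing once λ falls to √k. The cost is also the same when there is only one frequent item, as in their application of detecting the victim of a denial of service attack. We ask what it costs to find frequent items exactly, and how that cost depends on their number.

We work with synchronous, reliable push gossip and O(log N)-bit messages. Nodes know N and see the number of their random partner. The notation Õ hides powers of log N, and the algorithms succeed with high probability. Our results are as follows.

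- **Frequent elements.** For any 1 ≤ λ ≤ k ≤ N, every node can learn exactly the items of frequency at least k in Õ(1 + (N/λ²)^{1/3} + q) rounds, where q counts the items of frequency above k − λ. For λ = 1, q is the size of the output (Theorem 1).
- **The mode.** A most frequent item can be found in Õ(N^{1/3}) rounds on every input. If it is known to lead by at least λ, then Õ(1 + (N/λ²)^{1/3}) rounds suffice (Theorem 2).
- **A lower bound for separable protocols.** Let √(2k ln N) ≤ λ ≤ k/20 and k ≤ cN, for a small constant c. A separable protocol that averages one message per node per round needs Ω((N/λ²)^{1/3}) rounds just to decide whether a frequent item exists. This holds even with messages of unlimited length and cN/k bits of free global aggregates (Theorem 4).

The exponent comes from a birthday calculation. In about T rounds, a node can hand T copies of its item to random relays. In about T more rounds, each relay meets a member of any prescribed set of N/T nodes. Copies from two holders of the same item can therefore be thrown into a common set of N/T nodes, where they collide about T³/N times. An item of frequency f produces about f²T³/N collisions, with relative noise about √(N/T³)/f. Once T³ exceeds N by a polylogarithmic factor, this noise is small enough to tell f from f − 1, *for every f*. No node sees all these collisions, so we amplify the difference by turning collisions into new copies and repeating.

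### 1.1 Related Work

The algorithm of [1] takes O(log N) synchronous rounds with large messages, and uses Õ(Nk/λ²) bits per node. For λ ≤ k/2, our bound on bits per node is never larger, up to logarithmic factors, and our output has no grey range. In exchange, we use more rounds, knowledge of N, and reliable links. Cafaro, Epicoco and Pulimeno [6] find approximate frequent items by gossiping counter-based summaries.

Kuhn, Locher and Schmid [5] compute the mode over a spanning tree, in time that is at least linear in N in the worst case. Su and Vu [4] compute exact frequency statistics quickly on well-connected static graphs, using routing. In the gossip model they approximate frequency moments.

Finding the mode is also known as *plurality consensus*. The polylogarithmic gossip algorithms [8, 9] assume a lead of at least about √N, and recent analyses of consensus dynamics [10] also assume an initial gap. Bankhamer et al. [11] handle a lead of one in population protocols, in time roughly proportional to the number of distinct items in the worst case. Araya and Sudo [12] decide whether two agents hold the same item in Õ(√N) parallel time. These two protocols use much less memory than our main algorithm. We know of no earlier o(√N)-round algorithm with short messages, even for detecting a repeated item.

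We borrow several ideas:

- Squaring the shares of items through pairwise agreement is the mechanism of [7–9], and collisions are used for sampling in [4].
- Replication by splitting tokens appears in [4, 12].
- Dividing the items into classes and applying the birthday paradox within each is from [12].
- Waiting for a random relay to meet the destination is the two-hop scheme of Grossglauser and Tse [13].

Our algorithm relays to groups of nodes, and we show that repeated squaring then resolves frequencies exactly. Our lower bound rests on the information complexity of disjointness [14].

### 1.2 Organization of the Paper

Section 2 gives the model. Section 3 presents the algorithm and Section 4 the lower bound. Section 5 treats anonymous nodes with small memory and lists what remains open. Proofs that are only sketched in the body are given in full in the appendices.

## 2 Model

Node v ∈ {1, …, N} holds an item m_v ∈ {1, …, m}, where 2N ≤ m ≤ N^{O(1)}. The frequency of item e is f_e = |{v : m_v = e}|. For t ≥ 0, let q(t) be the number of items with f_e > t. Every node knows N, m and its own number, and has private random bits.

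**Absolute Threshold.** Given an integer k, an item is *frequent* if f_e ≥ k. Every node must output all frequent items with their frequencies, and no other item.

**Mode.** Let f* = max_e f_e. All nodes must output the same item of frequency f*.

**Time Model.** In each synchronous round, every node is given an independent, uniformly random partner. It sees the partner's number and may then send it one message of O(log N) bits. There are no replies, and a node can neither choose a partner nor call back an earlier one.

**Performance Metrics.** We count rounds. A protocol with T rounds exchanges O(TN log N) bits. We write ℓ = ln N and assume that N is large. "With high probability" (w.h.p.) means with probability at least 1 − N^{−a}, for any desired constant a and a suitable choice of the other constants. We take union bounds over polynomially many such events without comment.

**Fact 1 ([2, 15]).** *If each node holds a nonnegative integer of size N^{O(1)}, then w.h.p. all nodes can learn the exact sum and the minimum in O(log N) rounds, without using node numbers.*

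For the sum, run Push-Sum [2] until the average is known to within 1/(3N), then multiply by N and round. Each round adds only one bit of precision to the messages. The minimum spreads as a rumor [15].

Fact 1 also lets the network draw a random object from any polynomially large collection held by the nodes. Each object gets a random O(log N)-bit rank, and the smallest wins. Ties do not occur w.h.p.

## 3 Frequent Elements with an Absolute Threshold

Fix λ ≥ 1 and sufficiently large constants C and C₁. Put

Q = ⌈(N/λ²)^{1/3}⌉, n = ⌊N/Q⌋, Λ = ⌈C₁ℓ³⌉, W = ΛN, J = ⌈7ℓ⌉.

Then n ≥ N/(2Q) and

√n ≤ λQ. (1)

Let G₁, …, G_Q be fixed disjoint *groups* of n nodes each. A hash function h divides the items into Q *classes*, and class i is processed in G_i. We draw h from a universal family [16], so h has an O(log N)-bit description and Pr[h(e) = h(e′)] ≤ 1/Q for e ≠ e′.

A *token* is one copy of an item. A *bundle* (e, b) stands for b ≥ 1 tokens of e and fits in one message. Figure 1 moves every token to a random node of its group.

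> **Input:** bundles held by the nodes.
>
> 1. **Splitting.** Run ⌈log₂ 2W⌉ phases of 16ΛQ rounds. At the start of a phase, replace each bundle (e, b) with b ≥ 2 by (e, ⌈b/2⌉) and (e, ⌊b/2⌋). Then send away all bundles now held, one per round. Keep arriving bundles for the next phase.
> 2. **Delivery.** Put the tokens now held into one queue per class. For 16ΛQ rounds, whenever the partner lies in G_i and queue i is nonempty, send it the first token of that queue. The receiver keeps the token.

**Fig. 1.** The procedure Scatter, at each node.

Figure 2 gives the algorithm. To *record* an item e, the network computes f_e by Fact 1, and all nodes store (e, f_e). An item is *active* if it occurs in the input and has not been recorded.

> **Input:** item m_v, threshold k, parameter λ.
>
> 1. **Initialization.** Draw ⌈CQℓ⌉ random nodes and record their items.
> 2. **Gossip.** Run *epochs* of ⌈Cℓ⌉ *passes* each. A pass is as follows.
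>    - (a) Broadcast a fresh hash function h. For each class i, compute the number N_i of nodes holding an active item of that class. Each such node creates a bundle of ⌊W/N_i⌋ tokens of its item.
>    - (b) Perform J *stages*, each consisting of three steps.
>      - i. Run Scatter twice on the current bundles, once with red tokens and once with blue tokens.
>      - ii. Node v sets y_{v,e} to the product of the numbers of red and blue tokens of e delivered to it. For each class i, compute the sum Y_i of y_{v,e} over all v and all e in the class.
>      - iii. Discard the old tokens and bundles. For each y_{v,e} > 0, node v creates a bundle of W·y_{v,e}/Y_{h(e)} tokens of e. This number is rounded up or down at random, independently and preserving its mean. Empty bundles are dropped.
>    - (c) Draw ⌈Cℓ⌉ random tokens from each class that has any. Record their items and discard all tokens.
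>
>    Stop after the first epoch that records fewer than Q/40 new items of frequency above k − λ.
> 3. **Query.** Report the recorded items of frequency at least k.

**Fig. 2.** Gossip algorithm for exact frequent elements.

### 3.1 Analysis

We first show that the tokens fit through the network, whatever the frequencies are.

**Lemma 1 (Scattering).** *Suppose that each node starts with at most 8ΛQ bundles and each class has at most 2W tokens. Then w.h.p. Scatter delivers every token. Conditioned on this, the tokens land independently and uniformly in their groups.*

*Sketch of proof:* A relay holds O(Λ) tokens of each class and meets each group often enough to send them. Its choices depend only on the groups of its partners. □

**Lemma 2 (Load).** *W.h.p., at the start of every stage, each node has at most 8ΛQ bundles and each class has at most (1 + N^{−1/3})W tokens.*

*Sketch of proof:* Step iii resets the expected size of a class to W, and creates at most one bundle per red token received. □

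The next lemma says that a stage squares the token counts, up to a common scale. Its error term is the same whether collisions are rare or abundant.

**Lemma 3 (Squaring).** *There is a constant C₂, independent of C₁, with the following property. Fix a class, a stage, and a set L of items of the class. Let w_e and w′_e be the numbers of tokens of e before and after the stage, and let M = max_e w_e. If C₂ℓ²√n/M ≤ η ≤ 1/100, then w.h.p. there is a κ ≥ (1 − η − N^{−1/3})M such that*

*(a) |w′_e/κ − (w_e/M)²| ≤ 2η for every item e of the class, and*

*(b) Σ_{e∈L} w′_e/κ ≤ (6/5) Σ_{e∈L} (w_e/M)² + 3η.*

*Sketch of proof:* Once the red tokens are placed, the number of collisions is a sum of independent terms, one for each blue token. □

Call class i *light* in a pass if N_i ≤ 21N/Q.

**Lemma 4 (Winner of a Class).** *Let F be the largest frequency of an active item in a light class, and suppose that F ≥ λ/2. Then w.h.p. the pass records a new item of this class with frequency above F − λ/2.*

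*Sketch of proof:* By (1), the noise in a stage is much smaller than λ/F. The leader's relative advantage over the items of frequency at most F − λ/2 grows geometrically. Once it is a constant, the total share of those items shrinks geometrically. □

**Lemma 5 (Progress).** *Let λ ≤ k. Suppose that at the start of a pass all active items have frequency at most N/Q, and that a frequent item e is active. With probability at least 3/4, the pass records e, or records at least Q/40 new items of frequency above k − λ.*

*Sketch of proof:* If e has few close competitors, hashing isolates it from them. If it has many, they occupy many classes, and each such class yields an item. □

**Theorem 1 (Frequent Elements).** *In the model of Section 2, let 1 ≤ λ ≤ k ≤ N. W.h.p., the algorithm in Figure 2 stops after*

*O((1 + (N/λ²)^{1/3} + q(k − λ)) log⁶ N)*

*rounds, and every node reports exactly the frequent items, with their frequencies.*

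*Proof.* Recorded frequencies are exact, so only frequent items are reported. W.h.p. the initialization records every item of frequency above N/Q, so Lemma 5 applies to all passes.

Fix an epoch and a frequent item e. If the algorithm stops after this epoch with e still active, then the event of Lemma 5 failed in every pass of the epoch. This has probability at most 4^{−Cℓ}. There are at most 1 + 40q(k − λ)/Q epochs, so a union bound proves correctness.

Scatter takes O(ΛQℓ) = O(Qℓ⁴) rounds, which dominates the Q sums of a stage. A pass thus takes O(Qℓ⁵) rounds and an epoch O(Qℓ⁶). The initialization takes O(Qℓ²). Multiplying by the number of epochs gives the bound. □

**Theorem 2 (Mode).** *In the model of Section 2, let 1 ≤ λ ≤ N, and run the initialization and one epoch. This takes O((1 + (N/λ²)^{1/3}) log⁶ N) rounds. W.h.p. the most frequent recorded item has frequency above f\* − λ/2. In particular, λ = 1 finds an exact mode in O(N^{1/3} log⁶ N) rounds.*

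*Proof.* If f* < λ/2, any recorded item will do. Otherwise fix a mode e, and suppose that it is active after the initialization. Then w.h.p. f_e ≤ N/Q. In each pass, the other items in its class have expected total frequency at most N/Q. By Markov's inequality the class is light with probability at least 19/20. So w.h.p. either e is recorded, or its class is light in some pass in which e is active. In the second case apply Lemma 4 with F = f*. Ties between recorded items are broken by identifier. □

## 4 A Lower Bound for Separable Protocols

A *separable protocol* runs a process (e, v) for every item e at every node v. All processes share a random string, which includes their private coins. Process (e, v) is *awake* if m_v = e or if it has received a message. There are two kinds of communication.

**Messages.** In each round the nodes take turns in the order 1, …, N. At the turn of v, each process (e, v) is shown a partner u that is uniform and independent of everything before this turn. The processes of a node may share one partner or have separate ones. If awake, (e, v) may send a message *of any length* to (e, u), and it arrives at once. The protocol is *oblivious* if a process must decide whether to send before it sees u.

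**Aggregates.** Between rounds the protocol may compute global aggregates, at no cost in time. An aggregate is specified by a commutative, associative operation with an identity, on bit strings of some length. The operation may depend on the shared string and on earlier aggregates. Every awake process contributes a string, and all processes learn the result. The last aggregate is the protocol's answer.

The actions of (e, v) may depend on the shared string, on whether m_v = e, on its partners, on the messages it has received, and on the aggregates so far. They may not depend on the other processes at v.

This class contains the absolute threshold algorithm of [1], counting one message for each item in a transmitted sketch. Through aggregates it also covers global sums, minima and linear sketches. It excludes coding across items, and local rules in which one item evicts another.

The *gap problem* is to distinguish two kinds of input. In the first, all frequencies are at most k − λ. In the second, one item has frequency at least k and all others have frequency at most k − λ. In both cases q(k − λ) ≤ 1.

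We reduce from disjointness. Alice has x ∈ {0,1}^D, Bob has y ∈ {0,1}^D, and they must decide whether x_e = y_e = 1 for some e.

**Theorem 3 (Bar-Yossef, Jayram, Kumar and Sivakumar [14]).** *There is a constant 0 < c₀ ≤ 1 and, for each D, a distribution on (x, y) with the following property. If a private-coin protocol errs with probability at most 1/5 on every pair with at most one common 1, then its transcript Π satisfies I(x, y; Π) ≥ c₀D.*

**The instance.** Let k and λ be integers with √(2k ln N) ≤ λ ≤ k/20 and k ≤ N/2. Put

d = k − 5λ, ε = 3λ/d, D = ⌊N/(2d)⌋.

Then ε ≤ 4λ/k ≤ 1/5 and D ≥ N/(4k). Each item e ∈ {1, …, D} gets its own 2d nodes, called *sites*, of which Alice owns d and Bob owns d. The owner of site v privately draws a bit β_v. It equals 1 with probability 1/2 + εx_e at Alice's sites and 1/2 + εy_e at Bob's. If β_v = 1, the site holds e. All other nodes hold distinct dummy items. Alice owns the nodes that are not sites.

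**The simulation.** Take a separable protocol with T rounds whose aggregates always have total length at most A bits. Suppose that on each input of the gap problem, with probability at least 9/10, it answers correctly and sends at most P messages, where P ≥ N. Let τ = 1 if the protocol is oblivious and τ = T otherwise. Put

H = ⌈32(N + P)/(c₀D)⌉, S = 100DτH²/N, K = 4(N + P)/H + 4A + 12.

The players publicly follow what each site *would* cause if it held its item. They disclose the site's bit only when this hypothetical activity runs into other activity of the same item, or when the item has generated too many messages. Figure 3 gives the details. A *clan* is a set of processes together with their states, and is known to both players.

> 1. **Initialization.** Alice draws and announces the shared string and all partners. Each site v of item e gets a clan consisting of (e, v), in its initial state for m_v = e. Item e also gets an empty *confirmed* clan. Each dummy item is simulated privately by the owner of its node.
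> 2. **Gossip.** Simulate the processes in clans, turn by turn.
>    - (a) A process outside all clans joins a clan when it receives a message from that clan.
>    - (b) If a process is about to send to a different clan, there is a *clash*. For each site clan involved, the owner announces β_v; we call this a *probe*. The clan is merged into the confirmed clan if β_v = 1 and is discarded otherwise. The message is then sent, unless the sender was discarded.
>    - (c) The *volume* of e is 2d plus the number of messages simulated for e so far. When it reaches H, the players *open* e. They announce x_e, y_e and all remaining bits β_v of e, and merge or discard the remaining site clans.
>    - (d) For an aggregate, each player announces the combined contribution of their dummy processes and of their remaining site clans with β_v = 1. Both players combine these with the contribution of the confirmed clans.
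>
>    Halt with an arbitrary answer if the number of probes is about to exceed S, or once the number of opened items exceeds K.
> 3. **Query.** Output the protocol's answer.

**Fig. 3.** Two-party simulation of a separable protocol.

### 4.1 Analysis

**Lemma 6 (Faithfulness).** *Until the simulation halts, the clans of an item e ≤ D are disjoint. In the true execution, the awake processes of e are exactly those of the confirmed clan and of the site clans with β_v = 1, and they have the simulated states.*

*Sketch of proof:* A site clan receives nothing from another clan before its bit is announced. □

**Lemma 7 (Error).** *On every pair (x, y) with at most one common 1, the simulation decides disjointness with error at most 1/5.*

*Sketch of proof:* Clashes are rare because partners are random. Openings are rare because a constant fraction of the hypothetical messages are real. □

**Lemma 8 (Information).** *For every distribution on (x, y), the transcript satisfies I(x, y; Π) ≤ 4A + 2(K + 1) + 6ε²S.*

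*Sketch of proof:* A probe reveals O(ε²) bits about (x, y). The aggregates can steer the probes, but this adds only O(A) bits. □

**Theorem 4 (Lower Bound for Separable Protocols).** *There is a constant c > 0 such that the following holds for large N and integers k ≤ cN and √(2k ln N) ≤ λ ≤ k/20. Suppose that a separable protocol uses T rounds and at most cN/k bits of aggregates. Suppose that on each input of the gap problem, with probability at least 9/10, it is correct and sends at most P messages, where P ≥ N. Then*

*T·P² = Ω(N³/λ²),*

*and P² = Ω(N³/λ²) if the protocol is oblivious. In particular, if P ≤ NT, then T = Ω((N/λ²)^{1/3}), and T = Ω(√N/λ) in the oblivious case.*

*Proof.* Theorem 3 and Lemmas 7 and 8, with the values of K and H, give

c₀D ≤ 12A + 26 + c₀D/4 + 6ε²S.

Since D ≥ N/(4k), a small enough c ensures 12A + 26 ≤ c₀D/4. Hence 6ε²S ≥ c₀D/2, that is, τε²H² = Ω(N). Finally ε ≤ 4λ/k and H = O(Pk/N), so τλ²P² = Ω(N³). □

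Taking λ = ⌈40 ln N⌉ and k = 20λ gives a bound for the mode, since one more aggregate counts the item found. A separable protocol for the mode with P ≤ NT and o(N/log N) aggregate bits needs Ω((N/log² N)^{1/3}) rounds.

The algorithm of Section 3 becomes separable when each process has its own partners, the hash functions come from the shared string, and the uses of Fact 1 are treated as aggregates. Lemma 1 holds with the same proof, because a process has no more to send than its node. On the gap problem the algorithm then uses, w.h.p., Õ(Q) rounds, at most N messages per round on average, and Õ(Q) aggregate bits. Here Q ≤ 1 + (N/k)^{1/3}. So the bound on T in Theorem 4 is tight for separable protocols, up to logarithmic factors, whenever k ≤ N/polylog N.

## 5 Extensions

### 5.1 Anonymous Nodes and Small Memory

Node numbers are needed only to deliver tokens to groups. Without them, the same analysis gives the exponent 1/2, which is also the exponent in the oblivious case of Theorem 4.

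**Theorem 5.** *Suppose that nodes know N and m, but have no numbers and do not see their partners. Then Theorems 1 and 2 hold with √N/λ in place of (N/λ²)^{1/3}. W.h.p. each node uses O(log⁴ N) bits of memory besides its output. In particular, an exact mode can be found in O(√N log⁶ N) rounds with this memory.*

*Proof.* Take Q = ⌈√N/λ⌉ and n = N, and let every G_i be the whole network. Inequality (1) still holds. The hash function is chosen by a randomly drawn node.

Process the classes of a pass one after another. Scatter then serves one class and one group, so Figure 1 and Lemmas 1 and 2 apply with 1 in place of Q. Delivery no longer depends on the partner. The proofs of Lemmas 3–5 are unchanged. A pass takes O(ℓ⁵) rounds per class, which gives the same time bounds in terms of Q.

At any time a node holds O(Λ) bundles and tokens. Beyond these it needs O(ℓ) words for the current computation, one bit saying whether its own item is active, and its output so far. □

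### 5.2 Choosing the Parameters

The output in Theorem 1 does not depend on λ. Interleaving the runs for λ = 1, 2, 4, … up to k, and stopping with the first to finish, achieves the best bound over all λ at the cost of a factor O(log N). Since N is known, a relative threshold φ is the case k = ⌈φN⌉.

### 5.3 What Remains Open

We have not proved a lower bound for protocols that code across items. Even for separable protocols, the dependence on λ is not determined when λ is much smaller than √k. Finally, our algorithms rely on reliable links, whereas the sketches of [1] are insensitive to duplication.

## A Proofs from Section 3

We use Bernstein's inequality in the following form. Let X be a sum of independent terms, each within R of its mean, with total variance at most V. Then w.h.p.

|X − E[X]| = O(√(Vℓ) + Rℓ). (2)

**Proof of Lemma 1 (Scattering).** There are at most 2WQ = 2ΛQN tokens, and hence at most that many bundles at any time.

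Suppose that every node begins a splitting phase with at most 8ΛQ bundles. It then has at most 16ΛQ bundles to send, and sends each in a different round. All bundles therefore go to independent uniform nodes. A node receives at most 2ΛQ of them in expectation, and at most 8ΛQ w.h.p. By induction all phases complete, after which every bundle is a single token.

In the last splitting phase, a node receives at most 2W/N = 2Λ tokens of class i in expectation, and at most 4Λ w.h.p. During delivery, the expected number of its partners in G_i is 16ΛQn/N ≥ 8Λ, so w.h.p. it has at least 4Λ of them. Hence every queue empties.

Now condition on the splitting phases and on the group, if any, of each partner during delivery. This determines whether all tokens are delivered and which token is sent in which round. The partners are still independent and uniform within their groups, which proves the second claim. □

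**Proof of Lemma 2 (Load).** At the first stage, a node has at most one bundle and a class has at most W tokens. Suppose that the claim holds at some stage, so that Lemma 1 applies.

A node receives at most 2W/n ≤ 4ΛQ red tokens in expectation, and at most 8ΛQ w.h.p. It creates a bundle only for items of which it received a red token.

If Y_i = 0, class i gets no new tokens. Otherwise its unrounded bundle sizes sum to W. The variance of a rounding is at most the number being rounded, so the total variance is at most W. By (2), the class gets at most W + O(√(Wℓ)) ≤ (1 + N^{−1/3})W tokens. □

**Proof of Lemma 3 (Squaring).** By Lemmas 1 and 2, we may take all tokens to be placed independently and uniformly on the n nodes of the group. For a set E of items of the class, put

Y(E) = Σ_{e∈E} Σ_v y_{v,e} and μ(E) = Σ_{e∈E} w_e²/n.

*Collisions.* Let r_{v,e} be the number of red tokens of e at v, and let α_e = w_e/n. By (2), w.h.p.

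|r_{v,e} − α_e| = O(ℓ(√α_e + 1)) for all v in the group and all e.

Fix such a red placement. Each blue token of e contributes r_{v,e} for an independent uniform v. This contribution has mean exactly α_e, so Y(E) has mean μ(E).

The variance of the contribution is O(ℓ²α_e). For α_e ≥ 1, this follows by squaring the displayed bound. For α_e < 1, the second moment is at most α_e·max_v r_{v,e} = O(ℓα_e). So Y(E) has total variance O(ℓ²μ(E)).

As w_e is an integer, α_e ≤ μ(E) for e ∈ E. Each term is therefore within O(ℓ(√μ(E) + 1)) of its mean. By (2), w.h.p.

|Y(E) − μ(E)| = O(ℓ²(√μ(E) + 1)).

Put u = M²/n. The hypothesis says that √u ≥ C₂ℓ²/η. For large C₂ we obtain

|Y(E) − μ(E)| ≤ η·max(u, μ(E)). (3)

We use (3) for each single item, for L, and for the whole class.

*The scale.* Let Y be the total for the class, and define κ = Wu/Y. The whole class has μ ≥ u, so (3) and Lemma 2 give

0 < Y ≤ (1 + η) Σ_e w_e²/n ≤ (1 + η)(1 + N^{−1/3})MW/n.

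Thus κ ≥ (1 − η − N^{−1/3})M ≥ M/2. Before rounding, the items of E receive κY(E)/u tokens.

*Part (a).* The count w′_e involves at most n roundings. By (2), their total error is O(ℓ√n), which is at most ηκ for large C₂. By (3), |Y({e})/u − (w_e/M)²| ≤ η. Adding the two errors gives (a).

*Part (b).* Let t = κY(L)/u. The roundings for L have total variance at most t. So w.h.p.

Σ_{e∈L} w′_e ≤ t + O(√(tℓ) + ℓ) ≤ 1.1t + O(ℓ) ≤ 1.1t + ηκ.

By (3), t/κ ≤ (1 + η)μ(L)/u + η. Since μ(L)/u = Σ_{e∈L}(w_e/M)² and η ≤ 1/100, this gives (b). □

**Proof of Lemma 4 (Winner of a Class).** Put γ = λ/(2F), so that 1/(2N) ≤ γ ≤ 1, and put η = γ/(100J). Let L be the set of active items of the class with frequency at most F − λ/2.

After j stages, let M_j be the largest token count in the class. Let ρ_j M_j be the largest token count in L, and s_j M_j the total count in L. Both are zero if L is empty. Then ρ₀ ≤ 1 − γ, and s_j ≤ N always.

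*The leader keeps enough tokens.* The class is light, so M₀ = ⌊W/N_i⌋F ≥ ΛQF/42. As long as M_j ≥ M₀/2, inequality (1) gives

C₂ℓ²√n/M_j ≤ 84C₂ℓ²λ/(ΛF) = 168C₂ℓ²γ/Λ ≤ η,

provided that C₁ is large. Lemma 3 then applies. Part (a), for an item with M_j tokens, gives

M_{j+1} ≥ (1 − 2η)κ ≥ (1 − 3η − N^{−1/3})M_j.

Since J(3η + N^{−1/3}) ≤ 1/2, induction shows that M_j ≥ M₀/2 for all j ≤ J. So Lemma 3 applies at every stage.

*The gap grows.* By part (a),

ρ_{j+1} ≤ (ρ_j² + 2η)/(1 − 2η) ≤ ρ_j² + 5η.

Suppose that ρ_j ≤ 1 − g, where γ/2 ≤ g ≤ 1/2. Then 5η ≤ g/10, and so

ρ_{j+1} ≤ 1 − 2g + g² + g/10 ≤ 1 − 1.4g.

Start with g = γ/2 ≥ 1/(4N), and replace g by min(1.4g, 1/2) at each stage. It follows that ρ_j ≤ 1/2 whenever 3 ln(2N) ≤ j ≤ J.

*The items of L disappear.* When ρ_j ≤ 1/2, part (b) gives

s_{j+1} ≤ ((6/5)ρ_j s_j + 3η)/(1 − 2η) ≤ (2/3)s_j + 4η.

For large N, at least 3 ln(100N) of the J stages are of this kind. Hence s_J ≤ 1/100 + 12η ≤ 1/2.

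Each token drawn in step (c) therefore belongs to L with probability at most 1/2. W.h.p. one of the ⌈Cℓ⌉ draws lies outside L. □

**Proof of Lemma 5 (Progress).** Let B be the set of active items of frequency above k − λ/2. Choose B′ ⊆ B containing e, with |B′| = min(|B|, ⌈Q/20⌉). Call a member of B′ *lucky* if its class is light and contains no other member of B′.

A member shares its class with another member with probability at most (|B′| − 1)/Q ≤ 1/20. Its own frequency is at most N/Q, and the other active items of its class have expected total frequency at most N/Q. By Markov's inequality, its class fails to be light with probability at most 1/20. So each member is lucky with probability at least 9/10.

The class of a lucky member has F > k − λ/2 ≥ λ/2, so Lemma 4 applies to it. There are two cases.

- Suppose that B′ = B. If e is lucky, its class has F ≥ k and w.h.p. yields an item of frequency above k − λ/2. That item lies in B, so it is e.
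- Suppose that B′ ≠ B, so that |B′| ≥ Q/20. By Markov's inequality, with probability at least 4/5, at least half of B′ is lucky. These members lie in distinct classes, and w.h.p. each such class yields a new item of frequency above k − λ.

In both cases the probability of success is at least 4/5 − o(1) ≥ 3/4. □

## B Proofs from Section 4

Let σ denote the shared string together with all partners. Let a be the concatenation of the announcements in step 2(d), padded to exactly 2A bits.

Both of the probabilistic proofs below use the following observation. Given σ and an *arbitrary* string a ∈ {0,1}^{2A}, we can run Figure 3 with the announcements of step 2(d) read from a. We call this the *a-run*. For fixed x, y, σ and a, it is a decision tree on the independent bits β_v, and it reads no bit twice. Each bit that it reads therefore has its original distribution, conditioned on everything read before. The actual simulation coincides with one of the 2^{2A} a-runs.

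**Proof of Lemma 6 (Faithfulness).** The claim holds initially. We check that each step preserves it.

A process outside all clans is asleep and sends nothing. Merging a site clan with β_v = 1 into the confirmed clan preserves the claim, as does discarding one with β_v = 0. This covers probes and openings.

After any clash has been resolved, a simulated message goes to the sender's own clan or to a process outside all clans. In the second case the receiver is asleep and does not hold e, so its history is known from σ and the aggregates. If the sender's clan is confirmed or has β_v = 1, the same message is sent in the true execution, with the same effect. Otherwise no message is sent in the true execution, and only a clan with β_v = 0 changes. In every case the clans stay disjoint.

Finally, step 2(d) includes each truly awake process exactly once. The operation is commutative and associative, so the aggregate is correct. □

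**Proof of Lemma 7 (Error).**

*The input.* We have E[f_e] = k − 5λ + 3λ(x_e + y_e). This is k + λ if x_e = y_e = 1, and at most k − 2λ otherwise. By Hoeffding's inequality,

Pr[|f_e − E[f_e]| ≥ λ] ≤ 2 exp(−λ²/d) ≤ 2/N².

Except with probability 2/N, the instance is therefore a valid input of the gap problem, with the same answer as disjointness. On such an input, the true execution is wrong or sends more than P messages with probability at most 1/10. By Lemma 6, it remains to bound the probability of halting early.

*Too many probes.* The volume of an item starts at 2d < H. Until the item is opened, fewer than H of its processes have ever belonged to a clan. After it is opened, it has no clashes.

At the turn of a process in a clan, its partner is independent of the current clans. A clash thus has probability at most H/N. An item has at most TH such turns, and hence at most TH²/N clashes in expectation.

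In an oblivious protocol, only the turns at which the process has decided to send can cause a clash. Each such turn increases the volume or discards a site clan, so there are at most (H − 2d) + 2d = H of them. The expectation is then at most H²/N.

A clash causes at most two probes. The expected number of probes is therefore at most 2DτH²/N = S/50, and the limit S is exceeded with probability at most 1/50.

*Too many openings.* Define the *weight* of a site clan as one plus the number of messages it has sent. When β_v is announced, in a probe or an opening, let ω_v be the weight of its clan divided by H. Then ω_v ∈ [0, 1], and it is determined before β_v is read. Let

U = Σ ω_v(1 − 4β_v),

where the sum is over all announced bits.

Fix an a-run. Each bit read is 1 with conditional probability at least 1/2. The factor 2^{ω(1−4β)/2} thus has conditional mean at most (2^{ω/2} + 2^{−3ω/2})/2. This expression is convex in ω and at most 1 at ω = 0 and ω = 1, so it is at most 1 on [0, 1]. Hence E[2^{U/2}] ≤ 1, and

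Pr[U ≥ 4A + 12] ≤ 2^{−2A−6}.

By a union bound over a, the actual simulation has U < 4A + 12, except with probability 1/64.

Suppose that this holds and that the true execution sends at most P messages. Let P₀ be the number of messages sent by confirmed clans. By Lemma 6, these messages are real, and so are those of the site clans with β_v = 1. Therefore

H Σ ω_v β_v + P₀ ≤ N + P.

An opened item has volume at least H, made up of the weights of its site clans and the messages of its confirmed clan. So the number of opened items is at most

Σ ω_v + P₀/H < 4 Σ ω_v β_v + P₀/H + 4A + 12 ≤ K.

The total error is at most 2/N + 1/10 + 1/50 + 1/64 < 1/5. □

**Proof of Lemma 8 (Information).** The transcript consists of σ, which is independent of (x, y), and a remainder π. Given σ, define a reference distribution ν on π as follows. Choose a uniformly and carry out the a-run. Answer each probe with a fair coin. At an opening, choose (x_e, y_e) uniformly, and draw the remaining bits of e from their distribution given these values.

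Since ν does not depend on (x, y),

I(x, y; Π) ≤ E[ log₂( Pr[π | x, y, σ] / ν(π | σ) ) ]. (4)

Fix x, y and σ. A transcript π can occur only if its opened pairs agree with (x, y) and its announced bits have the values it lists. Its probability is thus at most the product of the probabilities of those values. The factors for bits announced at openings are the same under ν, and cancel. At most K + 1 items are opened. So the logarithm in (4) is at most

2A + 2(K + 1) + Z,

where Z = Σ log₂(2p_v). This sum is over the probes, and p_v is the probability, given (x, y), of the value announced at v.

Let Z_a be the same sum in the a-run. A bit that equals 1 with probability p gives a factor 2p_v of conditional mean

2(p² + (1 − p)²) = 1 + 4(p − 1/2)² ≤ 1 + 4ε².

There are at most S probes, so E[2^{Z_a}] ≤ (1 + 4ε²)^S. Since 2^Z ≤ Σ_a 2^{Z_a}, Jensen's inequality gives

E[Z] ≤ 2A + S·log₂(1 + 4ε²) ≤ 2A + 6ε²S.

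Substituting into (4) proves the lemma. □
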